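# Aggregated Bounding Trees for Convex Multistage Stochastic Programs: Sharp Growth in the Number of Stages for Random Walk Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex multistage stochastic program can be enclosed between two programs on finite scenario trees that depend only on the data process. For a random walk with $T$ steps, Kuhn's aggregation scheme needs $\exp(\Omega(\sqrt T))$ scenarios to keep the gap fixed. We consider bounded data and convex programs defined for all data values. The gap is measured on programs whose optimal value is Lipschitz in the time-averaged $\ell_p$ norm of the data path. For $p=1$ and arbitrary $d$-dimensional data, any tree that approximates all such programs within $\varepsilon$ yields guaranteed bounds with gap $3\varepsilon$ at the price of $3dT$ additional scenarios. For diffusion-scaled recursions with Lipschitz coefficients and i.i.d. noise, we construct stage-aggregated bounding trees. At a fixed gap, they have $O(T)$ scenarios if $p<2$, $\exp(O(\log^2T))$ scenarios if $p=2$, and $\exp(O(T^{(p-2)/(2p-2)}))$ scenarios if $2<p<\infty$. For the simple random walk and small gaps, none of these orders can be improved.

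**Key words.** stochastic programming, bounds, aggregation, discretization, scenario trees, complexity

## 1 Introduction

Planning problems in energy and finance often involve hundreds of decision dates. A scenario tree that branches at each of them is far too large for computation, so a much smaller tree must be used. One would then like to know on which side of the true optimal value the answer lies. Bounding methods supply two trees, built from the data process alone, whose optimal values enclose that of every convex program. This article asks how large the trees must be if the enclosure is to be tight.

We first recall the relevant work on bounds, on aggregation, and on approximation in probability metrics.

Bounding trees rest on Jensen's inequality and its converse of Edmundson–Madansky type. Examples are Frauendorfer's barycentric trees [8] and the trees of Maggioni and Pflug [17]; see [18] for a recent survey. Dual quantization [11, 19] uses the same convex order. These multistage constructions branch at every stage. For two-stage problems, Birge and Wallace [2] and Birge and Wets [3] obtain upper bounds from a number of directions that is only linear in the dimension.

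Aggregation bounds go back to Birge [1] and Wright [23]. Our starting point is the main result of Kuhn [12, theorems 3.1, 3.2, 5.4 and Sect. 5.3], which combines aggregation with discretization. It requires a Markov process with invertible affine conditional means and separable constraints, and it does not estimate the gap. Convergence of a related scheme in continuous time is proved in [13]. With almost sure constraints, the upper bound of [12] deteriorates as the number $T$ of stages grows. For a normalized random walk, gap $\varepsilon$ can require $\sqrt T/(8\varepsilon)$ aggregated stages, and equality constraints can rule out aggregation altogether (example 5.3).

Estimates in the nested distance turn into bounds once a Lipschitz constant of the program is known. The tree sizes obtained by Pflug and Pichler [20] are exponential in $T$. He and Yuan [10] approximate Itô processes by finitely many paths in an adapted distance that permits delays, and they show that the strict distance does not allow this for Brownian motion.

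The contribution of this article is a construction of bounding trees whose size has the best possible order in $T$ for random walk data. Throughout, the data are bounded and the program is convex and defined for all data values. Validity of the bounds needs nothing more. The gap is estimated for programs whose value is $L$-Lipschitz in the time-averaged $\ell_p$ norm of the data, but the trees do not depend on $L$. For $1\le p<\infty$ and $T\ge\varepsilon^{-2}$, put

$$
\Psi_p=\Psi_p(T,\varepsilon):=\begin{cases}\varepsilon^{-2}, & p<2,\\ \varepsilon^{-2}\,\big(1+\log(\varepsilon^2T)\big)^2, & p=2,\\ \varepsilon^{-2}\,(\varepsilon^2T)^{(p-2)/(2p-2)}, & p>2.\end{cases}\tag{1.1}
$$

We prove three results.

1. Let $p=1$ and let the data have dimension $d$ and arbitrary dependence. Any tree that approximates all 1-Lipschitz programs within $\varepsilon$ can be converted into bounding trees with gap $3L\varepsilon$ by adding $3dT$ scenarios (theorem 4.4).
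2. For diffusion-scaled recursions with Lipschitz coefficients and i.i.d. noise, gap $O(L\varepsilon)$ is attained with $O(\Psi_p)$ branching dates per scenario and $O(T)+\exp O(\Psi_p+\varepsilon^{-2}\log\varepsilon^{-1})$ scenarios (theorem 5.2).
3. For the simple random walk and $\varepsilon\le1/70$, every upper bounding tree with gap $L\varepsilon$ has at least $\max\{T+1,\exp(c\Psi_p)\}$ scenarios, where $c>0$ is absolute (theorem 6.1).

The growth in $T$ therefore changes from linear to quasi-polynomial to stretched exponential as $p$ passes through 2. We know of no earlier bounding trees that attain a prescribed gap on these programs with polynomially many scenarios. The dependence on $\varepsilon$ is determined only up to a factor $\log\varepsilon^{-1}$ in the exponent.

The idea is to let a coarse tree approximate the data and to compensate its error exactly on a separate branch of small probability. This branch is a non-anticipative relative of the bounds in [2, 3]. It uses unbiased rounding as in [19], a randomly chosen resolution level as in [21], and the dyadic decomposition of partial sums familiar from [6].

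Section 2 fixes the setting, and Sect. 3 shows how a correction branch yields bounds. Such branches are generated in Sect. 4 and combined with stage-aggregation in Sect. 5. Section 6 proves the lower bounds on tree size, and Sect. 7 concludes. Appendix A derives couplings from estimates of optimal values.

## 2 Problem Formulation

We write $x^t=(x_1,\dots,x_t)$ for histories. Probability spaces are enlarged by independent random variables whenever necessary.

**Definition 2.1 (Models and Trees).** *A model $\mathcal M=(\mathbb F,\eta,\xi)$ consists of a filtration $\mathbb F=\{\mathcal F^t\}_{t=1}^T$ and a bounded adapted process $\zeta_t=(\eta_t,\xi_t)\in\mathbb R^{d_\eta}\times\mathbb R^{d_\xi}$, with $d=d_\eta+d_\xi\ge1$. A tree is a model with finite $\sigma$-algebras. Their atoms of positive probability are its nodes, and the nodes of stage $T$ are its scenarios. Its depth is the largest number of stages $t\ge2$ at which a single scenario branches. A copy of a tree is a tree with the same structure, probabilities and data values.*

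The first $\sigma$-algebra need not be trivial. If it is not, a program on the tree splits into independent subprograms.

Let $v(\mathcal M)\in[-\infty,\infty]$ be the optimal value of

$$
\begin{aligned}&\text{minimize}\quad E\Big(\sum_{t=1}^Tc_t(x^t,\eta_t)\Big)\\&\text{s.t.}\quad x_t\in X_t,\quad f_t(x^t,\xi_t)\le0\quad\text{a.s. for } t=1,\dots,T\end{aligned}\tag{$\mathcal P$}
$$

over all bounded $\mathbb F$-adapted strategies. We call $\mathcal P$ a *convex program* if the following conditions hold.

(C1) $c_t:X^t\times\mathbb R^{d_\eta}\to\mathbb R$ is continuous, convex in $x^t$, and concave in $\eta_t$;

(C2) $f_t:X^t\times\mathbb R^{d_\xi}\to\mathbb R^{m_t}$ is continuous and componentwise jointly convex;

(C3) $X_t$ is a nonempty closed convex subset of a Euclidean space, and $X^t=X_1\times\dots\times X_t$.

Unlike [12], we need neither separable constraints nor compact decision sets. On the other hand, the functions must be defined for all data values.

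For two filtrations on one space, write $\mathbb G\preceq\mathbb F$ if $E(Y|\mathcal F^T)=E(Y|\mathcal F^t)$ for all $t$ and all bounded $\mathcal G^t$-measurable $Y$. Equivalently, $\mathcal G^t$ and $\mathcal F^T$ are conditionally independent given $\mathcal F^t$. This is the causality condition of [15]. The next proposition is the Jensen argument of [12, Sect. 3], with causality required in one direction only.

**Proposition 2.2.** *Let $(\mathbb F,\eta,\xi)$ and $(\mathbb G,\eta',\xi')$ be models on one space such that*

$$
\mathbb G\preceq\mathbb F,\qquad E(\xi'_t|\mathcal F^t)=\xi_t,\qquad E(\eta_t|\mathcal G^t)=\eta'_t\qquad\text{for all }t.
$$

*Then $v(\mathbb F,\eta,\xi)\le v(\mathbb G,\eta',\xi')$ for every convex program.*

*Proof.* Let $x'$ be feasible in the second model, and set $x=E(x'|\mathcal F^T)$. This strategy is bounded and $\mathbb F$-adapted, and $x_t\in X_t$. As $E(\xi'|\mathcal F^T)=\xi$, Jensen's inequality gives $f_t(x^t,\xi_t)\le E(f_t(x'^t,\xi'_t)|\mathcal F^T)\le0$. Conditioning first on $\mathcal F^T$ and then on $\mathcal G^t$, we find

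$$
E\,c_t(x^t,\eta_t)\le E\,c_t(x'^t,\eta_t)\le E\,c_t(x'^t,\eta'_t).\qquad\square
$$

Comparison with the trivial filtration in both directions shows that all models with zero data have the same value. We denote it by $v_0$.

Let $|\cdot|$ be the sum norm on vectors. For a path $z$ and $1\le p<\infty$, set

$$
\|z\|_p=\Big(\frac1T\sum_{t=1}^T|z_t|^p\Big)^{1/p}.
$$

Norms of random variables are written $\|\cdot\|_{L^q}$.

**Definition 2.3 (Regularity).** *A convex program is $(L,p)$-regular if $v_0$ is finite and any two trees with the same filtration satisfy*

$$
|v(\mathbb G,\eta,\xi)-v(\mathbb G,\eta',\xi')|\le L\,E\big(\|\eta-\eta'\|_p+\|\xi-\xi'\|_p\big).
$$

Every $(L,1)$-regular program is $(L,p)$-regular. No restriction is placed on the dimension of the decisions or on how the stages interact.

**Example 2.4.** Suppose that the constraints do not involve $\xi$ and that the objective is $\sum_tc_t(x^t,\eta_t)+\Phi(x,\xi)$, with $\Phi$ continuous and jointly convex. Copying $\xi_t$ into an extra decision by an equality constraint brings this problem into the form $\mathcal P$. It is $(L,p)$-regular if $v_0$ is finite and the objective is $L$-Lipschitz in each of $\eta$ and $\xi$ for $\|\cdot\|_p$, uniformly in $x$. Average linear penalties on shortfalls correspond to $p=1$, and root mean square penalties to $p=2$.

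**Definition 2.5 (Bounding Pair).** *Trees $\mathcal T^l$ and $\mathcal T^u$ form a bounding pair for $\mathcal M$ if $v(\mathcal T^l)\le v(\mathcal M)\le v(\mathcal T^u)$ for every convex program. The pair has $p$-gap at most $\varepsilon$ if $v(\mathcal T^u)-v(\mathcal T^l)\le L\varepsilon$ for every $L$ and every $(L,p)$-regular program.*

## 3 Bounds Based on Correction Scenarios

Fix a model $\mathcal M=(\mathbb F,\eta,\xi)$ and a tree $\mathcal T=(\mathbb G,\eta',\xi')$ with $n$ scenarios on the same space. Put $\hat\eta_t=E(\eta_t|\mathcal G^t)$ and $\hat\xi_t=E(\xi_t|\mathcal G^t)$. In general, $\mathcal T$ violates the identities of proposition 2.2. We repair this with a correction $R$, whose existence is the subject of Sect. 4. Placing the correction on a separate branch makes the numbers of scenarios add instead of multiply.

**Theorem 3.1.** *Assume $\mathbb G\preceq\mathbb F$. Let $\mathbb H\preceq\mathbb F$ be a finite filtration with at most $M$ scenarios, and let $R$ be $\mathbb H$-adapted with $E(\xi'_t+R_t|\mathcal F^t)=\xi_t$ for all $t$. For every $\gamma>0$ there is a tree $\mathcal T^u$ with at most $n+M$ scenarios such that $v(\mathcal M)\le v(\mathcal T^u)$ for every convex program, and*

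$$
v(\mathcal T^u)\le v(\mathcal T)+L\big(E\|R\|_p+E\|\hat\eta-\eta'\|_p+\gamma\big)
$$

*for every $(L,p)$-regular program. Its depth is the larger of the depths of $\mathbb G$ and $\mathbb H$.*

*Proof.* Let $\theta\in\{0,1\}$ be an independent coin with $P(\theta=1)=\alpha\in(0,1)$. The filtration $\mathbb F^u$ reveals $\theta$ at stage 1. It follows $\mathbb G$ if $\theta=0$ and $\mathbb H$ if $\theta=1$. With $\check\eta_t=E(\eta_t|\mathcal H^t)$, define

$$
(\eta^u,\xi^u)=\begin{cases}\big(\hat\eta,\ \xi'/(1-\alpha)\big),&\theta=0,\\ \big(\check\eta,\ R/\alpha\big),&\theta=1.\end{cases}
$$

A bounded $\mathcal F^{u,t}$-measurable variable has the form $(1-\theta)Y_0+\theta Y_1$, where $Y_0$ is $\mathcal G^t$-measurable and $Y_1$ is $\mathcal H^t$-measurable. Hence $\mathbb F^u\preceq\mathbb F$. Moreover, $E(\xi^u_t|\mathcal F^t)=E(\xi'_t+R_t|\mathcal F^t)=\xi_t$ and $E(\eta_t|\mathcal F^{u,t})=\eta^u_t$. Proposition 2.2 gives the first claim.

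For a regular program, the two branches separate:

$$
v(\mathcal T^u)=(1-\alpha)\,v\big(\mathbb G,\hat\eta,\xi'/(1-\alpha)\big)+\alpha\,v(\mathbb H,\check\eta,R/\alpha).
$$

We compare the first value with $v(\mathcal T)$ and the second with $v_0$. Since $|v_0-v(\mathcal T)|\le LE(\|\eta'\|_p+\|\xi'\|_p)$, this yields

$$
v(\mathcal T^u)\le v(\mathcal T)+L\big(E\|\hat\eta-\eta'\|_p+E\|R\|_p+\alpha\kappa\big),\qquad\kappa=E\big(\|\eta'\|_p+2\|\xi'\|_p+\|\check\eta\|_p\big).
$$

The number $\kappa$ depends neither on $\alpha$ nor on the program. Choose $\alpha$ with $\alpha\kappa\le\gamma$. $\square$

**Theorem 3.2.** *Assume $\mathbb F\preceq\mathbb G$. Let $R$ be a random path with at most $M$ values such that $E(\eta'_t+R_t|\mathcal F^t)=\eta_t$ for all $t$. For every $\gamma>0$ there is a tree $\mathcal T^l$ with at most $n+M$ scenarios such that $v(\mathcal T^l)\le v(\mathcal M)$ for every convex program, and*

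$$
v(\mathcal T^l)\ge v(\mathcal T)-L\big(E\|R\|_p+E\|\hat\xi-\xi'\|_p+\gamma\big)
$$

*for every $(L,p)$-regular program. Its depth is that of $\mathbb G$.*

*Proof.* Use the same coin. The filtration $\mathbb F^l$ follows $\mathbb G$ if $\theta=0$, and it reveals the entire path $R$ at stage 1 if $\theta=1$. Define

$$
(\eta^l,\xi^l)=\begin{cases}\big(\eta'/(1-\alpha),\ \hat\xi\big),&\theta=0,\\ \big(R/\alpha,\ E(\xi|R)\big),&\theta=1.\end{cases}
$$

For bounded $\mathcal F^t$-measurable $Y$, the variable $E(Y|\mathcal F^{l,T})=(1-\theta)E(Y|\mathcal G^t)+\theta E(Y|R)$ is $\mathcal F^{l,t}$-measurable. Thus $\mathbb F\preceq\mathbb F^l$. We also have $E(\xi_t|\mathcal F^{l,t})=\xi^l_t$ and $E(\eta^l_t|\mathcal F^t)=\eta_t$. Proposition 2.2, with $\mathcal T^l$ as the first model and $\mathcal M$ as the second, gives the first claim. The second follows as in theorem 3.1, now with $\kappa=E(2\|\eta'\|_p+\|\xi'\|_p+\|E(\xi|R)\|_p)$. $\square$

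## 4 Scenario Generation

### 4.1 Unbiased Encodings

A correction must reproduce a residual process in conditional mean. It should have few scenarios and a small expected norm.

**Definition 4.1 (Encoding).** *Let $r$ be a bounded process adapted to a filtration $\mathbb K$. An encoding of $r$ is a finite filtration $\mathbb H$ together with an $\mathbb H$-adapted process $R$ such that*

$$
\mathcal H^t\subset\mathcal K^t\vee\sigma(U)\quad\text{for all }t,\qquad E(R|\mathcal K^T)=r,
$$

*where $U$ is auxiliary randomness independent of $\mathcal K^T$. Its size and depth are the number of scenarios and the depth of $\mathbb H$. Its cost is $E\|R\|_p$.*

Independence of $U$ implies $\mathbb H\preceq\mathbb K$.

**Lemma 4.2.** *Encodings of $r^1,\dots,r^k$ yield an encoding of $r^1+\dots+r^k$. Its size is the sum of the sizes, its cost is the sum of the costs, and its depth is the largest of the depths.*

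*Proof.* Reveal an independent uniform index $I\in\{1,\dots,k\}$ at stage 1, follow the $I$-th encoding, and put $R=kR^I$. $\square$

In particular, we may encode one coordinate at a time.

**Lemma 4.3.** *Let $r$ be scalar, bounded and adapted. Suppose that it takes a value $r(j)$ throughout the $j$-th of $n$ disjoint intervals, each of at most $\ell$ stages, and vanishes elsewhere.*

*(i) There is an encoding with size at most $3n$, depth at most 1, and cost at most $(\ell/T)^{1/p}\sum_jE|r(j)|$.*

*(ii) If $\|r(j)\|_{L^{2p}}\le\sigma$ and $|r(j)|\le2^J\sigma$ for all $j$, where $\sigma>0$ and $J\in\mathbb N$, there is an encoding with size at most $(J+1)3^n$, depth at most $n$, and cost at most $5\sigma(n\ell/T)^{1/p}$.*

*Proof.* To *round at height* $\rho\ge|r(j)|$ means to replace $r(j)$ by $\rho\operatorname{sign}r(j)$ with probability $|r(j)|/\rho$, and by zero otherwise. The outcome is revealed at the first stage of the interval. Rounding preserves the conditional mean and the expected absolute value.

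For (i), encode each interval separately by rounding at a bound for $|r|$, and apply lemma 4.2.

For (ii), write $r=\sum_{i=0}^Jr^{(i)}$. Here $r^{(0)}$ retains the values with $|r|\le\sigma$, and $r^{(i)}$ those with $2^{i-1}\sigma<|r|\le2^i\sigma$. Encode $r^{(i)}$ by rounding on all $n$ intervals at height $2^i\sigma$. The result $R^{(i)}$ has size at most $3^n$. Clearly $|R^{(0)}_t|\le\sigma$, and for $i\ge1$ Markov's inequality gives

$$
E|R^{(i)}_t|^p\le(2^i\sigma)^p\,2^{-2p(i-1)}=(4\sigma2^{-i})^p.
$$

By Jensen's inequality, $E\|R^{(i)}\|_p\le(n\ell/T)^{1/p}\max_t\|R_t^{(i)}\|_{L^p}$. Lemma 4.2 completes the proof. $\square$

### 4.2 Arbitrary Data Processes

Call a tree $\mathcal T$ *$\varepsilon$-accurate* for $\mathcal M$ if $|v(\mathcal T)-v(\mathcal M)|\le\varepsilon$ for every $(1,1)$-regular program. Such a tree may err in either direction, and it says nothing about other convex programs. Nevertheless, it can be turned into guaranteed bounds.

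**Theorem 4.4.** *Let $\mathcal M$ be any model, and let $\mathcal T$ be an $\varepsilon$-accurate tree with $n$ scenarios. For every $\gamma>0$ there is a bounding pair with 1-gap at most $2\varepsilon+\gamma$ whose trees have at most $n+3dT$ scenarios each. Their depths are at most the larger of 1 and the depth of $\mathcal T$.*

*Proof.* Take the copy of $\mathcal T$ provided by proposition A.1 (i), and put $r_t=\xi_t-E(\xi'_t|\mathcal F^t)$. Apply lemma 4.3 (i) to each coordinate, with $\mathbb K=\mathbb F$, $\ell=1$ and $p=1$. By lemma 4.2, we obtain an encoding of $r$ with size at most $3dT$ and cost at most $E\|r\|_1$. Proposition A.1 (i) states that $E\|r\|_1+E\|\hat\eta-\eta'\|_1\le\varepsilon$. Theorem 3.1 therefore gives an upper tree with $v(\mathcal T^u)\le v(\mathcal T)+L(\varepsilon+\gamma/2)$.

For the lower tree, take the copy from proposition A.1 (ii) and encode $r_t=\eta_t-E(\eta'_t|\mathcal F^t)$ in the same way. Theorem 3.2 gives $v(\mathcal T^l)\ge v(\mathcal T)-L(\varepsilon+\gamma/2)$. $\square$

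Let $n^*(\varepsilon)$ be the least number of scenarios of an $\varepsilon$-accurate tree. Let $N^*(\varepsilon)$ be the least number of scenarios per tree that permits a bounding pair with 1-gap at most $\varepsilon$. Each tree of such a pair is $\varepsilon$-accurate. Hence, for every model and every $\varepsilon>0$,

$$
n^*(\varepsilon)\le N^*(\varepsilon)\le n^*(\varepsilon/3)+3dT.
$$

Theorem 6.1 will show that a term linear in $T$ is unavoidable.

The construction is explicit whenever suitable couplings are known. For example, a transport plan for the nested distance satisfies both $\mathbb G\preceq\mathbb F$ and $\mathbb F\preceq\mathbb G$. If $E\|\zeta-\zeta'\|_1\le\varepsilon$ under this plan, Jensen's inequality shows that it satisfies both conclusions of proposition A.1.

## 5 Bounds Based on Stage-Aggregation

We now consider data given by the recursion

$$
\zeta_t=\zeta_{t-1}+T^{-1}A(\zeta_{t-1})+T^{-1/2}B(\zeta_{t-1})w_t.\tag{5.1}
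$$

The initial value $\zeta_0$ is deterministic, and $A:\mathbb R^d\to\mathbb R^d$ and $B:\mathbb R^d\to\mathbb R^{d\times e}$ are Lipschitz. The noise vectors $w_t\in\mathbb R^e$ are i.i.d., bounded and centered. This class contains additive and multiplicative random walks as well as nonlinear mean-reverting models. Time may be included as a coordinate.

We take $\mathcal F^t=\sigma(w_1,\dots,w_t)$ and continue the noise and the recursion beyond stage $T$. By proposition 2.2, applied in both directions, the filtration generated by $\zeta$ gives the same optimal values.

In this section, $C$ denotes constants that depend only on $p$, the dimensions, $\zeta_0$, $A$, $B$ and the bound on the noise. They do not depend on $T$, $\varepsilon$ or the program.

### 5.1 Delayed and Advanced Trees

As in [12], we delay information for the upper bound and advance it for the lower bound. The new point is that the two resulting trees can be chosen as copies of one another. They then have the same optimal value.

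**Lemma 5.1.** *Let $q=2p$, let $1\le m\le T$ be an integer, and put $h=m/T$. Then*

$$
\|\zeta_t-\zeta_s\|_{L^q}\le C\sqrt{(t-s)/T}\qquad(0\le s\le t\le2T).\tag{5.2}
$$

*Moreover, there is a tree with at most $(4/h)^{e/h}$ scenarios and depth at most $1/h$ that has copies $(\mathbb G^\downarrow,z^\downarrow)$ and $(\mathbb G^\uparrow,z^\uparrow)$ with $\mathbb G^\downarrow\preceq\mathbb F\preceq\mathbb G^\uparrow$. Both copies are functions of the noise. For $z\in\{z^\downarrow,z^\uparrow\}$, the value $z_t$ depends on $t$ only through $\lfloor t/m\rfloor$, equals $\zeta_0$ for $t<m$, and satisfies*

$$
\|\zeta_t-z_t\|_{L^q}\le C\sqrt h,\qquad|\zeta_t|+|z_t|\le\exp(C\sqrt T)\qquad(t\le T).\tag{5.3}
$$

*Proof.* The inequalities of Burkholder [5] and Minkowski imply that martingale differences $D_i$ satisfy

$$
\Big\|\sum_iD_i\Big\|_{L^s}^2\le C_s\sum_i\|D_i\|_{L^s}^2\qquad(s\ge2).\tag{5.4}
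$$

Applied to (5.1), this gives $\|\zeta_t\|_{L^q}^2\le C+(C/T)\sum_{s<t}\|\zeta_s\|_{L^q}^2$ for $t\le2T$. These moments are bounded by Gronwall's lemma. A second application of (5.4) proves (5.2).

Let $W_j=m^{-1/2}\sum_{t=(j-1)m+1}^{jm}w_t$. By (5.4), $\|W_j\|_{L^{2q}}\le C$. Partition $[-h^{-1/2},h^{-1/2}]^e$ into cubes of side at most $\sqrt h$, and use the complement as one further cell. At most $(4/h)^e$ cells are needed. Let $\bar W_j$ be the conditional mean of $W_j$ given its cell.

Approximating $W_j$ by the center of its cube, or by zero in the outer cell, makes an error of at most $C\sqrt h+\sqrt h\,|W_j|^2$. Conditional expectation is a contraction, and so

$$
\|W_j-\bar W_j\|_{L^q}\le C\sqrt h.
$$

For $i\in\{0,1\}$, define $y^i_0=\zeta_0$ and

$$
y^i_j=y^i_{j-1}+hA(y^i_{j-1})+\sqrt h\,B(y^i_{j-1})\bar W_{j+i}.
$$

At stage $t$, with $j=\lfloor t/m\rfloor$, the $i$-th tree knows the cells of $W_{1+i},\dots,W_{j+i}$ and has data $y^i_j$. The delayed tree is the case $i=0$, and the advanced tree is the case $i=1$. They are copies of each other because the $W_j$ are i.i.d. Their size and depth are as claimed.

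The filtration $\mathbb G^\downarrow$ is a subfiltration of $\mathbb F$, so $\mathbb G^\downarrow\preceq\mathbb F$. After stage $t$, the advanced tree reveals only cells of $W_{j+2},W_{j+3},\dots$. These are independent of $\sigma(w_1,\dots,w_{(j+1)m})$, which contains $\mathcal F^t\vee\mathcal G^{\uparrow,t}$. Hence $\mathbb F\preceq\mathbb G^\uparrow$.

Put $\delta_j=\zeta_{(j+i)m}-y^i_j$. Then $\|\delta_0\|_{L^q}\le C\sqrt h$ by (5.2). With $t$ running through block $j+i$, we have

$$
\begin{aligned}\delta_j-\delta_{j-1}={}&T^{-1}\sum_t\big(A(\zeta_{t-1})-A(y^i_{j-1})\big)+T^{-1/2}\sum_t\big(B(\zeta_{t-1})-B(y^i_{j-1})\big)w_t\\&+\sqrt h\,B(y^i_{j-1})(W_{j+i}-\bar W_{j+i}).\end{aligned}
$$

In this block, $\|\zeta_{t-1}-y^i_{j-1}\|_{L^q}\le\|\delta_{j-1}\|_{L^q}+C\sqrt h$. The summands of the second term are martingale differences in $t$. The third term is a martingale difference in $j$, and its $L^q$ norm is at most $Ch(1+\|\delta_{j-1}\|_{L^q})$. Summing over the blocks and using (5.4), we find

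$$
\|\delta_j\|_{L^q}^2\le Ch+Ch\sum_{k<j}\|\delta_k\|_{L^q}^2\qquad(j\le1/h).
$$

Gronwall's lemma and (5.2) give the first estimate in (5.3). For the second, note that a step of (5.1) multiplies $1+|\zeta_t|$ by at most $1+C/\sqrt T$. Likewise, a block multiplies $1+|y^i_j|$ by at most $1+Cm/\sqrt T$. $\square$

### 5.2 Joint Aggregation and Correction

We come to the main result. Recall the definition (1.1) of $\Psi_p$.

**Theorem 5.2.** *Let the data follow (5.1), and let $1\le p<\infty$, $0<\varepsilon\le1/2$ and $T\ge\varepsilon^{-2}$. There is a bounding pair with $p$-gap at most $C\varepsilon$ whose trees have depth at most $C\Psi_p$ and at most*

$$
CT+\exp\big(C\,(\Psi_p+\varepsilon^{-2}\log\varepsilon^{-1})\big)
$$

*scenarios each.*

*Proof.* Let $m=2^K$ be the largest power of two not exceeding $\varepsilon^2T$, so that $\varepsilon^2/2<h\le\varepsilon^2$. The tree $\mathcal T$ of lemma 5.1 has depth at most $2\varepsilon^{-2}$ and at most $\exp(C\varepsilon^{-2}\log\varepsilon^{-1})$ scenarios.

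We will apply theorem 3.1 to the delayed copy and theorem 3.2 to the advanced copy. By (5.3) and Jensen's inequality, the terms $E\|\hat\eta-\eta'\|_p$ and $E\|\hat\xi-\xi'\|_p$ in these theorems are at most $C\varepsilon$. Two corrections remain to be found.

- For the upper tree, we encode the $\xi$-components of $\zeta-z^\downarrow$, with $\mathbb K=\mathbb F$.
- For the lower tree, we encode the $\eta$-components of $\zeta-z^\uparrow$, with every $\mathcal K^t$ generated by the entire noise sequence.

Any such encodings satisfy the hypotheses of the respective theorem. The two cases are treated alike, and by lemma 4.2 it suffices to consider one coordinate of $\zeta-z$.

Write $[t]_k=2^k\lfloor t/2^k\rfloor$ and $\nu_k=T/2^k$. Then $\zeta-z=\sum_{k=0}^Kr^k$, where

$$
r^k_t=\zeta_{[t]_k}-\zeta_{[t]_{k+1}}\quad(k<K),\qquad r^K_t=\zeta_{[t]_K}-z_t.
$$

The process $r^k$ is $\mathbb K$-adapted and vanishes for $t<2^k$. It is constant on each of at most $\nu_k$ remaining intervals of at most $2^k$ stages. By lemma 5.1, the hypotheses of lemma 4.3 (ii) hold with $\sigma=C\nu_k^{-1/2}$ and $J\le C\sqrt T$.

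Put $b=\lceil\Psi_p\rceil$. Divide the intervals of level $k$ into at most $1+\nu_k/b$ groups, each with at most $\min\{b,\nu_k\}$ intervals. Encode each group by lemma 4.3 (ii), and combine the groups by lemma 4.2. The resulting encoding of $r^k$ has depth at most $b$ and size at most $C\nu_k\sqrt T\,3^b$. Its cost is at most

$$
C\nu_k^{-1/2}\Big(1+\frac{\nu_k}b\Big)\min\Big\{\frac b{\nu_k},1\Big\}^{1/p}\le C\nu_k^{-1/2}+C\,b^{1/p-1}\nu_k^{1/2-1/p}.
$$

The numbers $\nu_k$ decrease geometrically from $T$ to $1/h\ge\varepsilon^{-2}$. Thus $\sum_k\nu_k^{-1/2}\le C\varepsilon$, and

$$
\sum_{k=0}^K\nu_k^{1/2-1/p}\le C\cdot\begin{cases}\varepsilon^{2/p-1},&p<2,\\1+\log(\varepsilon^2T),&p=2,\\T^{1/2-1/p},&p>2.\end{cases}
$$

In each case, the expression after the brace equals $\varepsilon\Psi_p^{1-1/p}$. The total cost is therefore at most $C\varepsilon$.

If $p\ge2$, then $\log T\le C\Psi_p$, and the total size is at most $CT^{3/2}3^b\le\exp(C\Psi_p)$.

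If $p<2$, we change the encoding on the levels with $\nu_k>\nu_*:=\varepsilon^{-2p/(2-p)}$ and use lemma 4.3 (i) there. These levels have total size at most $3\sum_k\nu_k\le6T$. Their total cost is at most

$$
C\sum_{\nu_k>\nu_*}\nu_k^{1/2-1/p}\le C\nu_*^{1/2-1/p}=C\varepsilon.
$$

The other levels have total size at most $C\nu_*\sqrt T\,3^b\le T+\exp(C\varepsilon^{-2})$.

Finally, apply theorems 3.1 and 3.2 with $\gamma=\varepsilon$. For an $(L,p)$-regular program, both bounds lie within $CL\varepsilon$ of the same number $v(\mathcal T)$. $\square$

Once the auxiliary choices of stage 1 have been made, all branching dates are fixed. Each bound is thus a weighted sum of the values of independent stage-aggregated programs with $O(\Psi_p)$ effective stages. For $p<2$, this number does not depend on $T$.

**Example 5.3.** Let $\xi_t=T^{-1/2}(w_1+\dots+w_t)$ with independent uniform signs $w_t$. Minimize $E(T^{-1}\sum_tx_t)$ subject to $x_t\ge\xi_t$. This program is $(1,1)$-regular and has value zero. The values below do not change if we impose $|x_t|\le\sqrt T$ to meet the compactness assumption of [12].

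Suppose that the scheme of [12, theorem 5.2] retains $S$ dates, with spacings $m_j$. Strictly between two of these dates, $x_t$ is chosen with the information of the earlier date and must dominate every possible value of $\xi$ at the later one. The upper bound is therefore

$$
T^{-3/2}\sum_jm_j(m_j-1)\ \ge\ T^{-3/2}\big((T-1)^2/S-T\big).
$$

For $\varepsilon\le1/2$ and $T\ge\varepsilon^{-2}$, this is at most $\varepsilon$ only if $S\ge\sqrt T/(8\varepsilon)$. The discretization in [12, Sect. 4] then produces at least $2^S$ scenarios. If the constraint is $x_t=\xi_t$, the upper bound is $+\infty$ unless $S=T$. For both programs, theorem 5.2 attains any fixed gap with $O(T)$ scenarios.

## 6 Minimal Tree Size

We now show that the three regimes of theorem 5.2 belong to the problem and not to our construction. It suffices to examine the upper tree.

**Theorem 6.1.** *Let $\mathcal M$ be the random walk of example 5.3, with no process $\eta$. Let $1\le p<\infty$, $0<\varepsilon\le1/70$ and $T\ge\varepsilon^{-2}$. Suppose that a tree $\mathcal T$ with $N$ scenarios satisfies*

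$$
v(\mathcal M)\le v(\mathcal T)\le v(\mathcal M)+L\varepsilon
$$

*for every $L$ and every $(L,p)$-regular program. Then $N\ge T+1$ and $\log N\ge c\Psi_p$, where $c>0$ is an absolute constant.*

*Proof.* Proposition A.1 (i), applied with accuracy zero, gives a copy $(\mathbb G,z)$ of $\mathcal T$ such that

$$
\mathbb G\preceq\mathbb F,\qquad E(z|\mathcal F^T)=\xi.\tag{6.1}
$$

By example 2.4, every convex $\Phi:\mathbb R^T\to\mathbb R$ that is $L$-Lipschitz for $\|\cdot\|_p$ satisfies

$$
E\Phi(z)\le E\Phi(\xi)+L\varepsilon.\tag{6.2}
$$

By (6.1), $\xi$ lies in the convex hull of the $N$ scenario paths. Its support affinely spans $\mathbb R^T$, and so $N\ge T+1$.

*Step 1: $\log N\ge c\varepsilon^{-2}$ for every $p$.* Let $\ell=\lceil2400\varepsilon^2T\rceil\le T/2$ and $n=\lfloor T/(2\ell)\rfloor$. Then $n\ge T/(4\ell)\ge\varepsilon^{-2}/9604$. For $j\le n$, put

$$
D_j(z)=\frac1\ell\sum_{t=2(j-1)\ell+1}^{(2j-1)\ell}(z_{t+\ell}-z_t).
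$$

The variables $D_j(\xi)$ are i.i.d. weighted sums of signs, with variance $\sigma^2=(2\ell^2+1)/(3\ell T)\ge1600\varepsilon^2$. Their fourth moments are at most $3\sigma^4$, so Hölder's inequality gives $E|D_j(\xi)|\ge\sigma/\sqrt3$.

The function $\Phi(z)=n^{-1}\sum_j(|D_j(z)|-\sigma)_+$ is convex and 4-Lipschitz. As $(|u|-\sigma)_+\le u^2/(4\sigma)$, inequality (6.2) yields

$$
E\Phi(z)\le\sigma/4+4\varepsilon\le0.35\,\sigma.
$$

Let $s_j=\operatorname{sign}D_j(\xi)$. These variables are independent, centered and bounded by 1. Truncating the $D_j(z)$ to $[-\sigma,\sigma]$ produces at most $N$ different vectors. By Hoeffding's lemma, the expected maximum of their inner products with $s$ is at most $\sigma\sqrt{2n\log N}$. Using (6.1), we obtain

$$
\frac\sigma{\sqrt3}\le\frac1nE\sum_js_jD_j(z)\le\sigma\sqrt{\frac{2\log N}n}+0.35\,\sigma.
$$

Thus $\log N\ge n/40$. This settles the case $p<2$.

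*Step 2: $p=2$.* By step 1, we may assume $\varepsilon^2T\ge9$. We use the logarithmic divergence behind the triangular truncation estimate of [14].

The difference operator $D:\mathbb R^T\to\mathbb R^{T-1}$, $(Dz)_t=z_{t+1}-z_t$, has singular values

$$
\mu_k=2\sin\frac{\pi k}{2T}\in\Big[\frac{2k}T,\frac{\pi k}T\Big],\qquad1\le k<T.
$$

Choose orthonormal singular vectors with $Du_k=\mu_ku'_k$, and put $g_k=\langle u'_k,(w_2,\dots,w_T)\rangle$. Then $\langle u_k,\xi\rangle=T^{-1/2}g_k/\mu_k$, with $Eg_k^2=1$ and $Eg_k^4\le3$.

Let $k_0=\lceil\varepsilon^{-2}\rceil$, and let $Q$ be the orthogonal projection onto the span of the $u_k$ with $k>k_0$. We have $E\|Q\xi\|_2^2\le\sum_{k>k_0}(2k)^{-2}\le\varepsilon^2/4$. Hence (6.2) gives $E\|Qz\|_2\le3\varepsilon/2$.

Define $y=\sum_{k>k_0}g_ku_k$ and

$$
V=\langle y,\xi\rangle=T^{-1/2}\sum_{k>k_0}g_k^2/\mu_k\ge0.
$$

By Minkowski's inequality, $\|V\|_{L^2}\le\sqrt3\,EV$. Moreover,

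$$
EV\ge\frac{\sqrt T}\pi\log\frac T{k_0+1}\ge\frac{\sqrt T}{2\pi}\log(\varepsilon^2T).
$$

For a fixed path $\bar z$, the variable $\langle y,\bar z\rangle$ is a weighted sum of signs with standard deviation $\sqrt T\|Q\bar z\|_2$. Let $\lambda=\sqrt{2\log(12N)}$. Let $\Gamma\in\mathcal F^T$ be the event that $\langle y,\bar z\rangle\le\lambda\sqrt T\|Q\bar z\|_2$ for all scenario paths $\bar z$. Hoeffding's inequality gives $P(\Gamma^c)\le1/12$, and then $E(V1_{\Gamma^c})\le EV/2$ by the Cauchy–Schwarz inequality. With (6.1), we conclude that

$$
\tfrac12EV\le E(1_\Gamma V)=E\big(1_\Gamma\langle y,z\rangle\big)\le\tfrac32\lambda\sqrt T\,\varepsilon.
$$

Thus $\lambda\ge\log(\varepsilon^2T)/(6\pi\varepsilon)$, which implies $\log N\ge c\Psi_2$.

*Step 3: $p>2$.* Here causality enters. Put $z_0=0$, let $\mathcal G^0$ be trivial, and define

$$
\Delta_t=z_t-z_{t-1},\qquad Z_t=\Big(\sum_{s\le t}|\Delta_s|^p\Big)^{1/p},\qquad\chi_t=|E(w_t|\mathcal G^t)|.
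$$

The $\|\cdot\|_p$ norm of the increment sequence is a convex 2-Lipschitz function of the path. It equals $T^{-1/2}\le\varepsilon$ on $\xi$. Therefore (6.2) and (6.1) give

$$
EZ_T\le3\varepsilon T^{1/p},\qquad\sqrt T=E\sum_tw_t\Delta_t\le E\sum_t\chi_t|\Delta_t|.\tag{6.3}
$$

Since $\mathbb G\preceq\mathbb F$, we have $E(w_t|\mathcal G^{t-1})=0$. Let $\pi_t$ be the conditional probability of the current node given its predecessor. The contribution of this node to $E(w_t|\mathcal G^{t-1})$ cancels that of its siblings, and so

$$
\chi_t\le\min\{1,(1-\pi_t)/\pi_t\}\le2\log(1/\pi_t).
$$

The conditional entropy of the scenario given any node is at most $\log N$. It follows that

$$
E\Big(\sum_{t>s}\chi_t\,\Big|\,\mathcal G^s\Big)\le2\log N\qquad(0\le s\le T).\tag{6.4}
$$

Put $\Lambda=1+2\log N$. Summation by parts, as in the proof of Fefferman's inequality for martingales [9], yields

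$$
E\sum_tZ_t\chi_t=E\sum_s(Z_s-Z_{s-1})\sum_{t\ge s}\chi_t\le\Lambda\,EZ_T.
$$

Next, we use Young's inequality, the bound $\chi_t\le1$, and $|\Delta_t|^p\le pZ_t^{p-1}(Z_t-Z_{t-1})$. For $\beta>0$ and $Z_t>0$, they give

$$
\chi_t|\Delta_t|\le\frac{\beta|\Delta_t|^p}{pZ_t^{p-1}}+\beta^{-1/(p-1)}Z_t\chi_t^{p/(p-1)}\le\beta(Z_t-Z_{t-1})+\beta^{-1/(p-1)}Z_t\chi_t.
$$

The outer inequality is trivial if $Z_t=0$. Choose $\beta=\Lambda^{1-1/p}$ and insert the result into (6.3). We obtain $\sqrt T\le6\varepsilon T^{1/p}\Lambda^{1-1/p}$. Hence $\Lambda\ge6^{-p/(p-1)}\Psi_p\ge\Psi_p/36$. $\square$

Applying theorem 5.2 with $\varepsilon/C$ in place of $\varepsilon$, we obtain the following conclusion.

**Corollary 6.2.** *Fix $1\le p<\infty$ and $0<\varepsilon\le1/70$. For the simple random walk and $T\to\infty$, the least number of scenarios per tree in a bounding pair with $p$-gap at most $\varepsilon$ is*

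$$
\Theta(T)\ \text{ if }p<2,\qquad\exp\Theta(\log^2T)\ \text{ if }p=2,\qquad\exp\Theta\big(T^{(p-2)/(2p-2)}\big)\ \text{ if }p>2.
$$

The upper problem in [12] adapts the decisions to a coarser filtration than the constraints. This freedom does not evade theorem 6.1. A finite value for the regular program with constraints $x_t=\xi_t$ forces the data to be adapted to the coarser filtration, and we are back to an ordinary tree.

## 7 Conclusions

A tree that merely approximates a multistage program can be made to bound it by adding a correction branch. For bounded data and $p=1$, this costs at most $3dT$ scenarios, whatever the dependence structure. For the recursions (5.1), it can be combined with strong aggregation of stages. At a fixed gap, the trees then grow linearly in $T$ for $p<2$, and their growth is of optimal order on the simple random walk for every finite $p$.

Three limitations should be kept in mind. First, the correction scenarios lie far outside the support of the data. Without recourse for such values, the upper bound remains valid but may be infinite, even where that of [12] is finite. Large jumps cannot be avoided in small trees. Indeed, (6.1), the second part of (6.3), and (6.4) show that any upper tree for the random walk with increments bounded by $\rho$ has at least $\exp(\sqrt T/(2\rho))$ scenarios.

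Second, decisions are still taken at all $T$ stages, so a tree with $N$ scenarios carries up to $NT$ decision vectors.

Third, the term $\varepsilon^{-2}\log\varepsilon^{-1}$ in theorem 5.2 exceeds its counterpart in theorem 6.1 by a logarithmic factor. We have not determined whether this factor is necessary.

## A Couplings from Value Estimates

The following proposition is an approximate converse of proposition 2.2. It is a version for filtered processes of the randomization criteria of Blackwell [4], Le Cam [16] and Strassen [22], and its proof follows their separation argument.

We use Fan's minimax theorem [7] in the following form. Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal V$ be a convex set. If $F:\mathcal U\times\mathcal V\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal U}\sup_{\mathcal V}F=\sup_{\mathcal V}\min_{\mathcal U}F$.

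**Proposition A.1.** *Let $\mathcal M=(\mathbb F,\eta,\xi)$ be a model, $\mathcal T$ a tree, and $\varepsilon\ge0$.*

*(i) If $v(\mathcal M)\le v(\mathcal T)+\varepsilon$ for all $(1,1)$-regular programs, then $\mathcal T$ has a copy $(\mathbb G,\eta',\xi')$ with $\mathbb G\preceq\mathbb F$ and*

$$
\frac1T\sum_tE\Big(|E(\xi'_t|\mathcal F^t)-\xi_t|+|E(\eta_t|\mathcal G^t)-\eta'_t|\Big)\le\varepsilon.
$$

*(ii) If $v(\mathcal M)\ge v(\mathcal T)-\varepsilon$ for all $(1,1)$-regular programs, then $\mathcal T$ has a copy $(\mathbb G,\eta',\xi')$ with $\mathbb F\preceq\mathbb G$ and*

$$
\frac1T\sum_tE\Big(|E(\eta'_t|\mathcal F^t)-\eta_t|+|E(\xi_t|\mathcal G^t)-\xi'_t|\Big)\le\varepsilon.
$$

*Proof.* Let $\mathcal N_t$ be the set of nodes of stage $t$. A node $\nu$ has probability $\pi(\nu)$, data $\eta'(\nu),\xi'(\nu)$, and predecessor $\nu^-$. Write $\pi(\mu|\nu)=\pi(\mu)/\pi(\nu)$ for a descendant $\mu$ of $\nu$.

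Let $\mathcal U$ be the set of $\mathbb F$-adapted processes $u$ such that $u_t$ is a probability vector on $\mathcal N_t$. It is convex and weak\* compact in $L^\infty$. Given $u\in\mathcal U$, we will draw a scenario with conditional probabilities $u_T$ given $\mathcal F^T$. The $\sigma$-algebra $\mathcal G^t$ is then generated by the node of this scenario at stage $t$.

(i) Let $\mathcal U_0\subset\mathcal U$ be the closed convex subset on which $u_t(\nu)=\sum_{\mu^-=\nu}u_{t+1}(\mu)$ for all $t<T$ and $\nu\in\mathcal N_t$. For parameters $a_\nu\in[-1,1]^{d_\eta}$ and $\beta_\nu\in\mathbb R$, define

$$
\begin{aligned}F(u;a,\beta)={}&\frac1T\sum_tE\Big(\Big|\sum_{\nu\in\mathcal N_t}u_t(\nu)\xi'(\nu)-\xi_t\Big|+\sum_{\nu\in\mathcal N_t}u_t(\nu)\langle a_\nu,\eta_t-\eta'(\nu)\rangle\Big)\\&+\sum_{\nu\in\mathcal N_T}\beta_\nu\big(Eu_T(\nu)-\pi(\nu)\big).\end{aligned}
$$

For fixed parameters, minimization over $u\in\mathcal U_0$ is a $(1,1)$-regular program by example 2.4. When this program is posed on $\mathcal T$, the indicator of the current node is a feasible strategy with cost zero. Its value on $\mathcal M$ is therefore at most $\varepsilon$.

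The function $F$ is affine in the parameters. It is convex and weak\* lower semicontinuous in $u$, being a supremum of weak\* continuous affine functions. The minimax theorem gives $u\in\mathcal U_0$ with $\sup_{a,\beta}F(u;a,\beta)\le\varepsilon$.

Finiteness of the supremum over $\beta$ forces $Eu_T=\pi$, so the scenario drawn from $u_T$ defines a copy of $\mathcal T$. For $\nu\in\mathcal N_t$, we have $P(\nu|\mathcal F^T)=u_t(\nu)$. Hence $\mathbb G\preceq\mathbb F$ and $\sum_\nu u_t(\nu)\xi'(\nu)=E(\xi'_t|\mathcal F^t)$. Finally, maximization over $a$ turns the second term of stage $t$ into

$$
\sum_{\nu\in\mathcal N_t}\big|E\big(1_\nu(\eta_t-\eta'(\nu))\big)\big|=E\big|E(\eta_t|\mathcal G^t)-\eta'_t\big|.
$$

(ii) The parameters are now $a_\nu\in[-1,1]^{d_\xi}$ and a deterministic vector $x_0\in\mathbb R^{\mathcal N_1}$ with $\sum_\nu\pi(\nu)x_0(\nu)=0$. The decisions of stage $t$ are $y_t\in[-1,1]^{d_\eta}$ and, if $t<T$, a vector $x_t\in\mathbb R^{\mathcal N_{t+1}}$. For $\nu\in\mathcal N_t$, put

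$$
g_t(\nu)=\frac1T\Big(\langle y_t,\eta_t-\eta'(\nu)\rangle+\langle a_\nu,\xi_t-\xi'(\nu)\rangle\Big)+x_{t-1}(\nu)-\sum_{\mu^-=\nu}\pi(\mu|\nu)x_t(\mu).
$$

The last sum is empty for $t=T$. Consider the program that minimizes $E\sum_t\max_\nu g_t(\nu)$.

After the terms $\langle y_t,\eta_t\rangle/T$ are separated off, this program has the form of example 2.4. Its value for zero data is finite, because each maximum dominates the $\pi$-average and the $x$-terms of these averages telescope to zero. It is thus $(1,1)$-regular.

On $\mathcal T$, bound each maximum from below by the term of the current node. The data terms vanish, and the $x$-terms have total expectation zero. So the value on $\mathcal T$ is nonnegative, and the value on $\mathcal M$ is at least $-\varepsilon$. In other words,

$$
\inf_{a,x_0,x,y}\ \max_{u\in\mathcal U}\ E\sum_t\sum_{\nu\in\mathcal N_t}u_t(\nu)g_t(\nu)\ge-\varepsilon.
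$$

The expectation is affine in $(a,x_0,x,y)$, and it is affine and weak\* continuous in $u$. By the minimax theorem, there is a single $u\in\mathcal U$ for which the infimum is at least $-\varepsilon$. Finiteness of the infimum over $x_0$ and $x$ forces

$$
Eu_1(\nu)=\pi(\nu),\qquad E\big(u_{t+1}(\mu)\,|\,\mathcal F^t\big)=\pi(\mu|\mu^-)\,u_t(\mu^-).
$$

Draw a scenario from $u_T$. By induction, a scenario $\mu$ passing through $\nu\in\mathcal N_t$ satisfies $P(\mu|\mathcal F^t)=\pi(\mu|\nu)u_t(\nu)$. We thus obtain a copy of $\mathcal T$, and $P(\nu|\mathcal F^t)=u_t(\nu)$. Moreover, $P(\mu|\mathcal F^t\vee\mathcal G^t)=\pi(\mu|\nu)1_\nu=P(\mu|\mathcal G^t)$, which means that $\mathbb F\preceq\mathbb G$.

The $x$-terms now vanish. Minimization over $y$ and $a$ gives the negative of the left hand side in (ii), and the claim follows. $\square$
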